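\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\conv}{conv}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\on}{\texttt{on}}
\newcommand{\off}{\texttt{off}}

\begin{document}

\title{An Infinite-Horizon Shapley--Folkman Theorem for Counting Constraints on Heterogeneous Systems With Finite Forgetting Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counting constraints limit how many members of a population may be in given states or modes at each time. We bound the error made in rounding their convex relaxation over an infinite horizon, for $N$ deterministic subsystems no two of which need be alike. We assume that each subsystem can rejoin any reference trajectory within $m$ steps. This holds for mixing finite abstractions and, after inflating the counting sets by $\epsilon$, for bounded systems that are incrementally stable under switching. With $L$ constraints, every relaxed solution can be rounded with violation $O(mL\log N)$ at all times. It can also be rounded with time-averaged violation at most $2(m+1)L$, which is optimal up to a constant factor for $L\ge3$ and large $N$. For mixing abstractions and constant bounds, a polynomial-time algorithm either proves infeasibility or returns a schedule with the first guarantee. The main tool is a Shapley--Folkman theorem whose number of exceptional summands at each time does not depend on the horizon.
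\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{leets} of appliances, vehicles or generators often share a limited resource, so that only a certain number of them may be switched on, or occupy some region, at once. Such a fleet has far too many states for general synthesis methods. Nilsson and Ozay \cite{NO} overcame this by symmetry: nearly identical subsystems can share one abstraction, and only their histogram needs to be controlled. Unlike subsystems are handled with one abstraction per class. The resulting integer program can be relaxed, and the periodic part of its solution rounded. However, the bound on the rounding error \cite[Thm.~7]{NO} grows with the number of cycles used, which is at least the number of classes. When all $N$ subsystems differ, it gives no information.

The classical tool for sums of unlike nonconvex sets is the Shapley--Folkman theorem \cite{Starr}. With $L$ constraints and a horizon of $T$ steps, it rounds all but $LT$ subsystems without error. This underlies estimates of the duality gap \cite{AE,KCA}, their application to power system scheduling \cite{BLSP}, and decomposition methods based on constraint tightening \cite{Vuj}. Discrepancy methods \cite{Spencer} and independent sampling weaken the dependence on $T$ but do not remove it. Thus one approach needs few classes and the other needs a short horizon. The application that motivated \cite{NO} has neither.

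\begin{example}\label{ex:tcl}
The temperature of the $n$th thermostatically controlled load (TCL) obeys
\begin{equation}\label{eq:tcl}
x_n(s+1)=a_nx_n(s)+h_n(s)-\Delta_n1_{\{\on\}}(\sigma_n(s)),
\end{equation}
where $a_n\in(0,1)$, $\Delta_n>0$, and $h_n$ is a known signal that reflects weather and occupancy. Every device has its own parameters, power rating and dead band. For all $s\in\N$, each temperature must stay in its dead band, total power must stay between two bounds, and only a limited number of compressors may start.
\end{example}

We show that stability of the individual subsystems can take the place of both symmetry and a short horizon. Suppose that every subsystem can rejoin any of its reference trajectories within $m$ steps (Assumption~\ref{ass:forget}). Then a relaxed solution can be turned into an actual schedule whose violation is $O(mL\log N)$ forever, or into one whose time-averaged violation is at most $2(m+1)L$. The subsystems may be nonlinear, time-varying and of any dimension. Their structure enters the bounds only through $m$.

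For $L\ge3$ and large $N$, we prove that a violation of order $mL$ is unavoidable in the worst case, even on average. This determines the averaged rounding error up to a constant. We do not know whether the factor $\log N$ in the uniform bound is necessary. As in \cite{NO}, our schedules are open-loop.

To our knowledge, these are the first rounding bounds for arbitrarily heterogeneous populations that hold for every horizon and are at most logarithmic in $N$. For heterogeneous stochastic subsystems, average-reward guarantees with relative error $O(N^{-1/2})$ are known under mixing assumptions \cite{ZHW}, and chance constraints for finite populations are studied in \cite{FD}. Fractional strategies have also been converted into strategies for finitely many identical agents in metrical task systems \cite{CM}.

Several ideas are borrowed. Alon and Graur \cite{AG} alternate linear algebra with the halving of intervals to split necklaces efficiently, and a related hierarchy appears in discrepancy with recourse \cite{GGKKS}. Our uniform bound makes such a scheme local in time and staggers the cuts, so that they never accumulate. The averaged bound uses the Hobby--Rice theorem \cite{HR} and the halving argument of Stromquist and Woodall \cite{SW}. Assumption~\ref{ass:forget} is a form of Bowen's specification property \cite{Bowen}.

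\subsection{Overview and Paper Structure}

After fixing notation (Section~\ref{sec:prelim}), we state the problem and the forgetting assumption (Section~\ref{sec:problem}). We then show that a sum of relaxed sequences can be reassembled from pieces of actual ones, with few changes of piece at each time (Section~\ref{sec:sf}). A change disturbs one subsystem for $m$ steps, which yields the rounding bounds and a synthesis algorithm (Section~\ref{sec:solve}). Section~\ref{sec:analysis} gives a steady-state bound that is independent of $N$, and the lower bound. Section~\ref{sec:example} returns to TCL scheduling, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\N=\{0,1,\ldots\}$ and $[N]=\{0,\ldots,N-1\}$. Vector inequalities are componentwise, $a^+=\max(a,0)$, and $1_X$ is the indicator of $X$. For a set $\Y$ of sequences, $\Y|_I$ is the set of their restrictions to $I$.

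When $\N$ is partitioned into intervals, we call the intervals \emph{cells}. A \emph{cut} is a time $s>0$ at which a cell begins. Given an integer $m\ge1$, a time $s$ is \emph{settled} if no cut lies in $(s-m,s]$.

\subsection{Transition Systems and Graphs}

A \emph{deterministic finite transition system} (DFTS) has a finite state set $Q$ and a finite mode set $\U$. Each pair $(q,\mu)$ has at most one successor, and the pairs that have one are the \emph{edges}. We assume that an edge leaves every state.

\begin{definition}
A DFTS is \textbf{$m$-mixing} if the set $Q^*$ of states reachable in exactly $m$ steps is the same from every state.
\end{definition}

The set reachable in exactly $k\ge m$ steps is then also $Q^*$, and every cycle lies in $Q^*$. A strongly connected aperiodic graph is $m$-mixing for some $m\le|Q|^2$. Another example is the \emph{history graph} $H_m(\U)$, used as an abstraction in \cite{LGG}. Its states are the words over $\U$ of length at most $m$, and it starts at the empty word. An input is appended to the word, and the oldest letter is dropped if the length exceeds $m$.

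For a nonnegative vector $r$ indexed by edges, $\mathrm{out}(r)$ and $\mathrm{in}(r)$ list its total weight leaving and entering each state. If they are equal and $r$ sums to one, $r$ is a \emph{unit circulation}.

\subsection{Two Classical Results}

\begin{lemma}[Shapley--Folkman \cite{Starr}]\label{lem:sf}
Let $S_i\subset\R^D$ be finitely many sets and let $p_i\in\conv S_i$. There are $z_i\in\conv S_i$ with $\sum_iz_i=\sum_ip_i$ such that $z_i\in S_i$ for all but at most $D$ indices.
\end{lemma}

\begin{lemma}[Hobby--Rice \cite{HR}]\label{lem:hr}
Given $D$ integrable functions $f_i$ on a real interval, there is a piecewise constant function $\chi$ with values $\pm1$ and at most $D$ sign changes such that $\int\chi f_i=0$ for all $i$.
\end{lemma}

\section{The Heterogeneous Counting Problem}\label{sec:problem}

Subsystem $n\in[N]$ has a given initial state and dynamics
\[
x_n(s+1)=f_n(s,x_n(s),\sigma_n(s)).
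\]
A \emph{run} is an infinite input sequence together with its trajectory. Runs that meet the local constraints of the subsystem are \emph{admissible}. For a DFTS, these are the infinite paths from the initial state.

Each run has a \emph{load} $y_n:\N\to[0,1]^L$. For counting sets $X_{n,l}$ of state-mode pairs, the load is
\begin{equation}\label{eq:load}
y_{n,l}(s)=1_{X_{n,l}}(x_n(s),\sigma_n(s)).
\end{equation}
Weighted and time-varying loads are also allowed, but for a DFTS we always use \eqref{eq:load}.

\begin{problem}\label{prob}
Given bounds $R(s)\in\R^L$, find a \textbf{schedule}, i.e., one admissible run for each subsystem, such that $\sum_ny_n(s)\le R(s)$ for all $s\in\N$.
\end{problem}

The \emph{violation} of a schedule at time $s$ is
\[
v(s)=\max_{l\in[L]}\Big(\sum_ny_{n,l}(s)-R_l(s)\Big)^+.
\]
To relax the problem, we give each subsystem a nonempty set $\Y_n$ of sequences $\N\to[0,1]^L$, called \emph{reference loads}. These are the loads of the admissible runs, possibly computed with a safety margin.

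\begin{definition}
A sequence $z$ on an interval $I$ is \textbf{pure} for $\Y$ if $z\in\Y|_I$. It is \textbf{relaxed} for $\Y$ if $z|_J\in\conv(\Y|_J)$ for every finite interval $J\subset I$. A \textbf{relaxed solution} of Problem~\ref{prob} consists of sequences $p_n$ on $\N$, relaxed for $\Y_n$, with $\sum_np_n(s)\le R(s)$ for all $s$.
\end{definition}

For example, the expected load of a randomly chosen reference is relaxed. If $\Y_n$ contains all admissible loads, then every solution is a relaxed solution. The converse can fail badly.

\begin{remark}
Let $L=1$ and give each subsystem just two runs, with complementary $0/1$ loads. Let the loads of the first runs pass through all of $\{0,1\}^N$ as time goes on. The uniform mixture has total load $N/2$ at all times, yet every schedule has total load $N$ at some time.
\end{remark}

In this example a decision can never be revised. Our one assumption excludes that.

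\begin{assumption}[Forgetting time $m$]\label{ass:forget}
For every subsystem $n$, every partition of $\N$ into cells, and every choice of a reference $\hat y^I\in\Y_n$ for each cell $I$, there is an admissible run whose load satisfies
\begin{equation}\label{eq:forget}
y_n(s)\le\hat y^I(s)\quad\text{for all cells $I$ and settled $s\in I$.}
\end{equation}
The assumption holds \textbf{exactly} if $\Y_n$ is the set of admissible loads and equality can be achieved in \eqref{eq:forget}.
\end{assumption}

For a metric state space, let $X^{+\epsilon}$ consist of the pairs $(x,\mu)$ such that $(x',\mu)\in X$ for some $x'$ within distance $\epsilon$ of $x$.

\begin{proposition}\label{prop:forget}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that all runs are admissible and that the loads are given by \eqref{eq:load}. Suppose that any two states, driven from any time by the same $m$ inputs, end within distance $\epsilon$. Then Assumption~\ref{ass:forget} holds, where $\Y_n$ consists of the loads of all runs computed with $X_{n,l}^{+\epsilon}$.
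\item[(b)] Assumption~\ref{ass:forget} holds exactly for every $m$-mixing DFTS.
\end{enumerate}
\end{proposition}

The hypothesis of (a) holds, for some $m$, on a bounded invariant set of any system that is incrementally stable uniformly over switching signals \cite{GPT}. If distances shrink by the factor $c\rho^k$ in $k$ steps and the set has diameter $d>\epsilon$, where $c\ge1$, one can take $m=\lceil\ln(cd/\epsilon)/\ln(1/\rho)\rceil$.

In case (a), a local constraint can be posed as a counting constraint with bound zero, but it is then subject to the rounding error. In case (b), local constraints are enforced exactly by deleting edges, provided that the remaining graph is $m$-mixing.

\section{A Shapley--Folkman Theorem in Time}\label{sec:sf}

In this section the $\Y_n$ are arbitrary nonempty sets of sequences in $\R^L$. Neither dynamics nor boundedness is used.

One could divide each timeline into blocks of length $B$ and apply Lemma~\ref{lem:sf} to each block. This leaves on the order of $LB$ summands unrounded and costs $N/B$ cuts per step, so the two cannot both be small. We use all block lengths instead, and pass only the unrounded summands to the next shorter one.

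\begin{theorem}\label{thm:sf}
Let $p_n$, $n\in[N]$, be relaxed for $\Y_n$ on $\N$. Let $b\ge1$ and $K\ge0$ be integers with $N\le4Lb\,2^K$. For each $n$ there are a sequence $z_n$ and a partition of $\N$ into cells, each declared pure or mixed, such that:
\begin{enumerate}
\item $\sum_nz_n(s)=\sum_np_n(s)$ for all $s$;
\item $z_n$ is pure on its pure cells and relaxed on its mixed cells;
\item every time is a cut for at most $8LK$ indices $n$;
\item every time lies in a mixed cell for at most $4Lb$ indices $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $B_k=b2^k$. We construct stages $k=K,K-1,\ldots,0$. Each satisfies 1), 2) and the following invariant.

\smallskip
\noindent$(\ast_k)$ \emph{The mixed cells are divided into groups. The cells in a group carry distinct numbers from $[2LB_k]$. The mixed cells that contain any given time belong to at most two groups.}
\smallskip

At stage $K$, let $z_n=p_n$ and let each timeline be a single mixed cell. Since $N\le4LB_K$, these cells can be put into two groups as required.

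Suppose that stage $k\ge1$ has been built, and write $B=B_{k-1}$. Pure cells are never changed. We treat the mixed cells in two steps.

\textbf{Step 1: Staggered cuts.} In every mixed cell with number $j$, make a cut at each time $s\equiv j\pmod B$ for which both $s-1$ and $s$ belong to the cell. The resulting \emph{pieces} have length at most $B$, and $z_n$ is relaxed on each of them. The numbers lie in $[2LB_k]=[4LB]$, where each residue modulo $B$ occurs $4L$ times. By $(\ast_k)$, at most $8L$ new cuts are therefore made at any one time.

\textbf{Step 2: Local rounding.} For $w\in\N$, let $\mathcal G_w$ be the finite collection of pieces, of all indices $n$, that begin in $[wB,(w+1)B)$. All of them lie in the window $[wB,(w+2)B)$. Extend sequences on a piece by zero to this window, so that they become vectors in $\R^{2LB}$. A piece $I$ of index $n$ then gives a vector $z_n|_I$ in the convex hull of $\Y_n|_I$.

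Apply Lemma~\ref{lem:sf} to the vectors of $\mathcal G_w$. It replaces them by vectors in the same convex hulls, with the same sum, of which all but at most $2LB$ are pure. Declare the exceptions mixed, number them by elements of $[2LB]$, and let them form a group. Declare the other pieces pure.

Each piece belongs to exactly one $\mathcal G_w$, so 1) and 2) are preserved. A time $s$ lies only in the windows with $w=\lfloor s/B\rfloor$ and $w=\lfloor s/B\rfloor-1$. Hence $(\ast_{k-1})$ holds.

After $K$ rounds, Step 1 gives 3) and $(\ast_0)$ gives 4).
\end{proof}

If only the total number of exceptions matters, a topological argument removes the dependence on $N$ altogether.

\begin{theorem}\label{thm:avg}
Let $p_n$, $n\in[N]$, be relaxed for $\Y_n$ on an interval $J$ of $T$ steps. There are sequences $z_n$ on $J$ and at most $2LT$ \textbf{marked} pairs $(n,s)$ such that:
\begin{enumerate}
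\item $\sum_nz_n(s)=\sum_np_n(s)$ for all $s\in J$;
\item $z_n(s)\in\conv\{\hat y(s):\hat y\in\Y_n\}$ for all $n$ and $s$;
\item $z_n$ is pure on every interval that has no mark of index $n$.
\end{enumerate}
\end{theorem}

For comparison, Lemma~\ref{lem:sf} leaves $LT$ exceptional summands, each for the whole horizon. That is up to $LT^2$ exceptional pairs.

\section{Solving the Heterogeneous Counting Problem}\label{sec:solve}

\subsection{Rounding of a Relaxed Solution}

Define
\begin{equation}\label{eq:V}
K=\Big\lceil\log_2\frac{N}{4mL}\Big\rceil^+,\qquad V=4mL(1+2K).
\end{equation}
The \emph{excess} of a schedule over sequences $p_n$ is
\[
e(s)=\max_l\Big(\sum_ny_{n,l}(s)-\sum_np_{n,l}(s)\Big)^+.
\]
If the $p_n$ form a relaxed solution, then $v(s)\le e(s)$.

\begin{theorem}\label{thm:round}
Let Assumption~\ref{ass:forget} hold, and let each $p_n$ be relaxed for $\Y_n$ on $\N$.
\begin{enumerate}
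\item[(a)] Some schedule has $e(s)\le V$ for all $s\in\N$.
\item[(b)] For every $T$, some schedule has
\[
\frac1T\sum_{s\in[T]}e(s)\le2(m+1)L.
\]
There is also a single schedule for which this bound holds in the limit superior as $T\to\infty$.
\end{enumerate}
If the assumption holds exactly, the same bounds hold with $\|\sum_ny_n(s)-\sum_np_n(s)\|_\infty$ in place of $e(s)$.
\end{theorem}

\begin{proof}
Consider any decomposition into pure and mixed cells, with sequences $z_n$ in $[0,1]^L$ whose sum is $\sum_np_n$. On a pure cell, choose a reference that agrees with $z_n$. On a mixed cell, choose any reference. Take the runs provided by Assumption~\ref{ass:forget}.

Call $(n,s)$ \emph{disturbed} if $s$ lies in a mixed cell of subsystem $n$ or is not settled for it. At an undisturbed pair, $y_n(s)\le z_n(s)$, with equality in the exact case. At a disturbed pair, the two differ by at most one in each component. Hence $e(s)$, and in the exact case the norm of the difference, is at most the number of subsystems disturbed at time $s$.

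For (a), apply Theorem~\ref{thm:sf} with $b=m$. At most $4Lm$ subsystems are in mixed cells at time $s$, and at most $8LKm$ have a cut in $(s-m,s]$.

For (b), apply Theorem~\ref{thm:avg} on $[T]$. Make each marked time a mixed cell, and make the maximal unmarked intervals pure cells. The choice after time $T-1$ is irrelevant. A mark $(n,s)$ disturbs only the times $s,\ldots,s+m$ of subsystem $n$. This gives at most $2LT(m+1)$ disturbed pairs.

For the infinite horizon, use this decomposition on consecutive blocks of lengths $1,2,3,\ldots$, with a cut for every subsystem at each block boundary. A time $t$ in the $j$th block satisfies $t\ge j(j-1)/2$. Up to that time there are at most $L(m+1)j(j+1)+Nmj$ disturbed pairs. Dividing by $t$ proves the last bound.
\end{proof}

In particular, if the relaxation remains feasible after every bound is lowered by $V$, then Problem~\ref{prob} has an exact solution. Part (b) also bounds the cost of nonconvexity in multi-period optimization.

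\begin{corollary}\label{cor:gap}
Let Assumption~\ref{ass:forget} hold exactly, and let each $\varphi_s:\R^L\to\R$ be $\Lambda$-Lipschitz in the infinity norm. For every $T$, the infimum of
\[
\frac1T\sum_{s\in[T]}\varphi_s\Big(\sum_ny_n(s)\Big)
\]
over schedules exceeds its infimum over relaxed sequences by at most $2\Lambda(m+1)L$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:round}(b) to an arbitrary family of relaxed sequences and use the Lipschitz bound at each time.
\end{proof}

Bounded individual operating costs can be included as one more load component. The corresponding estimate from Lemma~\ref{lem:sf} is $\Lambda\min(N,LT)$ per period.

\subsection{Synthesis by Linear Programming}

Now let every subsystem be an $m$-mixing DFTS with its own graph, and let $R$ be constant and rational. Put $T=mN$. We search for nonnegative edge flows $r_n(0),\ldots,r_n(T)$ such that
\begin{subequations}\label{eq:lp}
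\begin{align}
&\mathrm{out}(r_n(0))=1_{\{x_n(0)\}},\\
&\mathrm{out}(r_n(s+1))=\mathrm{in}(r_n(s)),\quad s\in[T],\\
&\mathrm{out}(r_n(T))=\mathrm{in}(r_n(T)),\\
&\sum_n\sum_{(q,\mu)\in X_{n,l}}r_{n,q,\mu}(s)\le R_l+1,\quad s\le T,\ l\in[L].
\end{align}
\end{subequations}
This is a program of the prefix-suffix type introduced in \cite{NO}. Its suffix is a circulation, so no cycles have to be selected in advance.

\begin{theorem}\label{thm:alg}
In this setting, if \eqref{eq:lp} is infeasible, then Problem~\ref{prob} has no solution. If \eqref{eq:lp} is feasible, then there is a schedule with $v(s)\le V+1$ for all $s$, in which every subsystem follows a finite prefix and then a cycle. One can decide which case holds, and compute the schedule, in time polynomial in $m$ and the total size of the input.
\end{theorem}

For continuous-state systems, history graphs provide suitable abstractions.

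\begin{corollary}\label{cor:cont}
Let the subsystems be time-invariant, have modes in a finite set $\U$, and satisfy the hypotheses of Proposition~\ref{prop:forget}(a). Let $R$ be constant and rational. Assume that, for each input word of length at most $m$, one can test whether its endpoint, paired with a mode, lies in $X_{n,l}^{+\epsilon}$. With a number of tests and a running time polynomial in $N$, $L$, $m$, $|\U|^m$ and the size of $R$, one can do one of the following:
\begin{itemize}
\item prove that the problem with the sets $X_{n,l}^{+2\epsilon}$ is infeasible;
\item find a schedule with violation at most $V+1$ at all times for the sets $X_{n,l}$.
\end{itemize}
\end{corollary}
\begin{proof}
Represent subsystem $n$ by $H_m(\U)$. For a word $u$, let $\hat x_n(u)$ be the state reached from $x_n(0)$ under $u$. Count the edge $(u,\mu)$ in constraint $l$ if $(\hat x_n(u),\mu)\in X_{n,l}^{+\epsilon}$. Along every run, the true state is within $\epsilon$ of $\hat x_n(u)$, where $u$ is the current word. The abstract counts therefore lie between the true counts for $X_{n,l}$ and those for $X_{n,l}^{+2\epsilon}$. Apply Theorem~\ref{thm:alg}.
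\end{proof}

For fixed $\U$ and fixed constants of exponential stability, $|\U|^m$ is polynomial in $1/\epsilon$. The state dimension affects only the cost of the tests.

\section{Analysis of the Violation Bounds}\label{sec:analysis}

We next ask how far the bounds can be lowered. Table~\ref{tab} collects the answers.

\begin{table*}[t]
\centering
\caption{Violation after rounding, when a relaxed solution exists.}
\label{tab}
\begin{tabular}{llll}
\toprule
Setting & Measured & Violation & Source\\
\midrule
No forgetting assumption & at all $s\in[T]$ & at most $\min(N,LT)$ & Lemma~\ref{lem:sf}\\
Forgetting time $m$ & at all $s\in\N$ & at most $V=O(mL\log 2N)$ & Theorem~\ref{thm:round}(a)\\
Forgetting time $m$ & on average & at most $2(m+1)L$ & Theorem~\ref{thm:round}(b)\\
$m$-mixing, at most $q$ states each, constant $R$ & at all $s\ge m$ & at most $4mL(1+4\lceil\log_2q\rceil)$ & Theorem~\ref{thm:steady}\\
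Worst $m$-mixing instance, $L\ge3$, large $N$ & on average & at least $\gamma mL$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{A Steady-State Bound Independent of $N$}

For time-invariant abstractions, the population size drops out of the uniform bound if the first $m$ steps are disregarded.

\begin{theorem}\label{thm:steady}
Let every subsystem be an $m$-mixing DFTS with at most $q$ states, let $R$ be constant, and suppose that a relaxed solution exists. Then some schedule satisfies
\[
v(s)\le4mL\,(1+4\lceil\log_2q\rceil)\quad\text{for all }s\ge m.
\]
\end{theorem}

\begin{proof}
On $[t]$, the relaxed solution of each subsystem is a convex combination of loads of paths. Average the corresponding edge occupancies over $[t]$. The resulting vectors meet the counting bounds, and their inflow and outflow differ by at most $1/t$ at each state. A joint limit point as $t\to\infty$ consists of unit circulations that meet the bounds.

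A unit circulation is a convex combination of uniform distributions on simple cycles. Let $\mathcal Z_n$ be the set of load sequences obtained by going around a simple cycle of subsystem $n$ forever, from any starting state. Averaging over starting states shows that the constant load of the circulation lies in $\conv\mathcal Z_n$.

Every sequence in $\mathcal Z_n$ has period at most $q$. Such sequences span a space of dimension at most $L(1+\cdots+q)\le Lq^2$. Apply Lemma~\ref{lem:sf} in this space. All but at most $Lq^2$ subsystems receive a single element of $\mathcal Z_n$, the others receive elements of $\conv\mathcal Z_n$, and the sum is unchanged.

Cycles lie in $Q^*$, so each element of $\mathcal Z_n$ agrees from time $m$ on with the load of an admissible run. Replace it by that load. Then apply Theorem~\ref{thm:round}(a) to the exceptional subsystems alone. For them, $K\le2\lceil\log_2q\rceil$.
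\end{proof}

For history graphs with $|\U|\ge2$, this bound is $O(m^2L\log|\U|)$. It depends on neither the number of subsystems nor their dimension.

\subsection{A Converse Result}

A violation proportional to the product $mL$ can be unavoidable. This is so even when all subsystems have the same dynamics and differ only in their counting sets.

\begin{theorem}\label{thm:lower}
There are absolute constants $\gamma>0$ and $N_0$ with the following property. Let $m\ge1$, $L\ge3$ and $N\ge\max(N_0,(mL)^3)$. There is an instance of Problem~\ref{prob} with constant real bounds, whose subsystems are copies of one history graph $H_m(\U)$ with individual counting sets, such that a relaxed solution exists but every schedule has
\[
\liminf_{T\to\infty}\frac1T\sum_{s\in[T]}v(s)\ge\gamma mL.
\]
\end{theorem}

In the construction, each subsystem has a random duty cycle whose phase can be reset. A reset is counted by one of the constraints for $m$ steps. A counting argument shows that the other constraints cannot be kept nearly satisfied with much fewer than $L$ resets per step. Since the violation is itself a convex $1$-Lipschitz cost, the theorem also shows that Corollary~\ref{cor:gap} is optimal up to a constant in this range.

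\section{Application Example: TCL Scheduling}\label{sec:example}

We verify Assumption~\ref{ass:forget} for Example~\ref{ex:tcl}, with the dead bands as hard local constraints. Drop the index $n$, and let the dead band be $[\underline x,\overline x]$, of width $W$. Assume that for all $s$,
\begin{equation}\label{eq:band}
a\overline x+h(s)-\Delta\le\overline x,\qquad a\underline x+h(s)\ge\underline x.
\end{equation}
Thus mode $\on$ cannot leave the band at the top, and mode $\off$ cannot leave it at the bottom. The references are the runs that stay in $[\underline x+\Delta/2,\overline x-\Delta/2]$. We assume that there is one, so that $W\ge\Delta$.

On each cell, let the device copy the mode of its reference $\hat x$, unless this would take it out of the dead band. In that case it uses the other mode. Write $\delta=x-\hat x$.

If the mode is copied, the next error is $a\delta$. If copying would exceed $\overline x$, then the reference is in mode $\off$ by \eqref{eq:band}, and $a\delta>\Delta/2$. Mode $\on$ then leads into $(\overline x-\Delta,\overline x]$, with error $|a\delta-\Delta|<a\delta$. The lower boundary is symmetric.

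Hence the device never leaves its band, and $|\delta|$ shrinks by at least the factor $a$ in every step of a cell. The error is zero in the first cell and at most $W$ at a cut. Once $|\delta|\le\Delta/2$, the mode is always copied. Assumption~\ref{ass:forget} therefore holds for loads that depend on the current and previous modes, with
\[
m=1+\max_n\Big\lceil\frac{\ln(2W_n/\Delta_n)}{\ln(1/a_n)}\Big\rceil.
\]

The two power bounds and the limit on starts give $L=3$, where power is measured in units of the largest rating. By Theorem~\ref{thm:round}, any relaxed solution yields a schedule that keeps every device in its dead band and meets these three constraints to within $12m(1+2K)$ forever. No two devices need to share a parameter or a weather signal.

\section{Conclusion}\label{sec:conclusion}

For subsystems with forgetting time $m$, the convex relaxation of the counting problem stays accurate over an infinite horizon without any symmetry. The worst time-averaged rounding error is of order $mL$ for $L\ge3$ and large populations. The error at every single time can be kept within a further factor of order $\log N$. For mixing abstractions with constant bounds, a schedule with the latter guarantee can be computed in polynomial time.

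Two questions remain open. One is whether the factor $\log N$ can be removed from Theorem~\ref{thm:round}(a). The other is whether the averaged bound can be attained efficiently, since its proof relies on a nonconstructive splitting theorem.

\begin{thebibliography}{99}
\bibitem{NO} P. Nilsson and N. Ozay, ``Control synthesis for permutation-symmetric high-dimensional systems with counting constraints,'' arXiv:1706.07863.
\bibitem{Starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol.~37, 1969.
\bibitem{AE} J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol.~1, 1976.
\bibitem{KCA} T. Kerdreux, I. Colin, and A. d'Aspremont, ``An approximate Shapley--Folkman theorem,'' arXiv:1712.08559.
\bibitem{BLSP} D. Bertsekas, G. Lauer, N. Sandell, and T. Posbergh, ``Optimal short-term scheduling of large-scale power systems,'' \emph{IEEE Trans. Autom. Control}, vol.~28, 1983.
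\bibitem{Vuj} R. Vujanic, P. Mohajerin Esfahani, P. Goulart, S. Mari\'ethoz, and M. Morari, ``A decomposition method for large scale MILPs, with performance guarantees and a power system application,'' \emph{Automatica}, vol.~67, 2016.
\bibitem{Spencer} J. Spencer, ``Six standard deviations suffice,'' \emph{Trans. Amer. Math. Soc.}, vol.~289, 1985.
\bibitem{ZHW} X. Zhang, Y. Hong, and W. Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' 2025.
\bibitem{FD} J. Fu and A. Dubey, ``Policy synthesis for finite populations of MDP agents under aggregate reach-avoid chance constraints,'' arXiv:2610.12028.
\bibitem{CM} R. Cosson and L. Massouli\'e, ``Barely random algorithms and collective metrical task systems,'' arXiv:2403.11267.
\bibitem{AG} N. Alon and A. Graur, ``Efficient splitting of necklaces,'' in \emph{Proc. ICALP}, 2021.
\bibitem{GGKKS} A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla, ``Online discrepancy with recourse for vectors and graphs,'' in \emph{Proc. SODA}, 2022.
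\bibitem{HR} C. R. Hobby and J. R. Rice, ``A moment problem in $L_1$ approximation,'' \emph{Proc. Amer. Math. Soc.}, vol.~16, 1965.
\bibitem{SW} W. Stromquist and D. R. Woodall, ``Sets on which several measures agree,'' \emph{J. Math. Anal. Appl.}, vol.~108, 1985.
\bibitem{Bowen} R. Bowen, ``Periodic points and measures for Axiom A diffeomorphisms,'' \emph{Trans. Amer. Math. Soc.}, vol.~154, 1971.
\bibitem{LGG} E. Le Corronc, A. Girard, and G. Goessler, ``Mode sequences as symbolic states in abstractions of incrementally stable switched systems,'' in \emph{Proc. IEEE CDC}, 2013.
\bibitem{GPT} A. Girard, G. Pola, and P. Tabuada, ``Approximately bisimilar symbolic models for incrementally stable switched systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.
\end{thebibliography}

\appendix[Proofs]

\begin{proof}[Proof of Proposition~\ref{prop:forget}]
(a) On each cell, apply the inputs of the run that generates its reference. In the first cell the two runs coincide. At a settled time $s$ of a later cell, they have used the same inputs at times $s-m,\ldots,s$. Their modes at time $s$ are therefore equal, and their states are within $\epsilon$. If the actual pair lies in $X_{n,l}$, the reference pair lies in $X_{n,l}^{+\epsilon}$.

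(b) At each settled time, use the edge of the reference run. Time $0$ is settled, and two consecutive settled times lie in the same cell, so these edges fit together. A maximal interval of unsettled times begins at a cut and has length at least $m$. If it is infinite, follow any path. Otherwise it is followed by a settled time $c\ge m$, and the reference state at time $c$ lies in $Q^*$. This state can be reached from any state in any prescribed number $k\ge m$ of steps. The gap can thus be filled by a path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Shift time so that $J=[T]$, and put $D=LT$. Write $p_n$ as a convex combination of a finite set $A_n\subset\Y_n|_J$.

A \emph{splice} for index $n$ is a right-continuous map $t\mapsto\alpha_t$ from the real interval $[0,T)$ to $A_n$, with finitely many jumps. Its \emph{value} is the sequence
\[
F(\alpha)(s)=\int_s^{s+1}\alpha_t(s)\,dt,\qquad s\in[T].
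\]
A constant splice has the selected element of $A_n$ as its value.

Suppose first that all weights are multiples of $2^{-k}$. For $j=k,\ldots,0$ we construct a family $\mathcal F_j$ with $2^j$ splices for each $n$, having at most $2D$ jumps in total, such that
\begin{equation}\label{eq:family}
2^{-j}\sum_{\alpha\in\mathcal F_j}F(\alpha)=\sum_np_n.
\end{equation}
For $j=k$, use constant splices, repeated according to the weights.

Given $\mathcal F_j$ with $j\ge1$, arrange the splices of each index in pairs $(\alpha,\alpha')$. Take one copy of $[0,T)$ for each pair, and place all copies end to end. For each $(s,l)$, define a function on this long interval. On the copy belonging to $(\alpha,\alpha')$, it equals the $l$th component of $\alpha_t(s)-\alpha'_t(s)$ for $t\in[s,s+1)$, and zero elsewhere. Let $\chi$ be given by Lemma~\ref{lem:hr} for these $D$ functions, and take it right-continuous.

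For each pair, let $\beta$ follow $\alpha$ where $\chi=1$ and $\alpha'$ where $\chi=-1$. Let $\beta'$ make the opposite choice. Then $F(\beta)+F(\beta')=F(\alpha)+F(\alpha')$. By the choice of $\chi$, the sum of $F(\beta)-F(\beta')$ over all pairs is zero. Hence the family of all $\beta$ and the family of all $\beta'$ each satisfy \eqref{eq:family} with $j-1$ in place of $j$.

Where $\chi$ does not change sign, $\beta$ and $\beta'$ together have the same number of jumps as $\alpha$ and $\alpha'$. A sign change adds at most two. The two families thus have at most $2D+2D$ jumps between them. Let $\mathcal F_{j-1}$ be one that has at most $2D$.

The family $\mathcal F_0$ has one splice for each $n$. Let $z_n$ be its value, and mark $(n,\lfloor t\rfloor)$ for each of its jumps $t$. Properties 1) and 2) hold by construction. The splice is constant throughout any interval of unmarked times, which gives 3).

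For general weights, approximate them by dyadic weights on the same sets $A_n$. There are finitely many possibilities for the marks and for the elements of $A_n$ used on the maximal unmarked intervals. Pass to a subsequence on which these are fixed. Each $z_n(s)$ lies in the convex hull of a fixed finite set, so the $z_n$ converge along a further subsequence. The limit satisfies 1)--3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Infeasibility.} We adapt the gradual transfer used in \cite[Thm.~6]{NO}. Suppose that Problem~\ref{prob} has a solution, so that $R\ge0$. A joint limit point of its time-averaged edge occupancies consists of unit circulations $\bar r_n$ that meet the bounds $R$. The states that carry them lie in the respective sets $Q^*$.

For $\kappa\in[N]$, define a flow for the whole population in three phases. Before time $\kappa m$, it follows the solution. During the next $m$ steps, it moves the unit mass of each subsystem to the distribution $\mathrm{out}(\bar r_n)$, which is possible by mixing. From time $(\kappa+1)m$ on, it equals $\bar r_n$.

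Average these $N$ flows. At any time, at most one of them is in its middle phase, where its counts are at most $N$. The others meet the bounds $R$. The average therefore has counts at most $R_l+1$ and equals $\bar r_n$ at time $T$. It solves \eqref{eq:lp}.

\emph{Rounding.} Let $r$ solve \eqref{eq:lp}, and set $r_n(s)=r_n(T)$ for $s>T$. On a finite interval, decompose $r_n$ into weighted paths by repeatedly subtracting a path until one of its edge flows vanishes. The number of paths is at most the number of edges times the length of the interval. Each path begins at a state with positive flow, which is reachable at that time, so the path is part of a run. The load of $r_n$ is therefore relaxed. Theorem~\ref{thm:round}(a) gives a schedule with $v(s)\le V+1$.

\emph{Computation.} If $K=0$, then $V\ge N$, and any eventually periodic runs will do. Otherwise put $P=m2^K$, so that $P<N/(2L)$. We implement the proof of Theorem~\ref{thm:sf} with $b=m$.

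Store every mixed cell as a weighted list of paths, starting with path decompositions of the pieces made in the first round. Cutting a cell restricts its paths. In Step 2, the weights of $\mathcal G_w$ solve a linear system with $0/1$ coefficients. It has one normalization per piece and $2LB$ load equations. At a vertex of its nonnegative solution set, the number of positive weights exceeds the number of pieces by at most $2LB$. Hence at most $2LB$ pieces retain more than one path, as required.

Use fixed deterministic rules for decomposing flows, choosing vertices, numbering cells and choosing references on the final mixed cells. In these rules, measure time from the start of the window. Every block length $B$ divides $P$, so the construction commutes with shifts by $P$. In the round with length $B$, the cell covering time $s$ is determined by the previous round within distance $2B$ of $s$. The final cells covering $s$ thus depend only on the flow within distance $2P$ of $s$. They are $P$-periodic from time $T+2P$ on.

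It follows that only polynomially many vertices have to be computed. Each computation multiplies a common denominator of all weights by the determinant of a $0/1$ matrix of polynomial size. All numbers therefore have polynomially many bits.

Finally, fill the gaps in Proposition~\ref{prop:forget}(b) with paths that depend only on their endpoints and length. A subsystem that has a settled time in the periodic regime then becomes $P$-periodic. Any other subsystem is eventually always unsettled and may end in an arbitrary cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\ell=\lfloor(L-1)/2\rfloor$, so that $\ell\ge L/4$, and let
\[
\theta=\frac1{5000},\qquad C=\theta m\ell,\qquad M=\Big\lfloor\frac N{6\theta\ell}\Big\rfloor.
\]
Take $N_0=3^{42}$. Then $m\le M\le N^2$ and $\ell M\ge N/(12\theta)$.

\emph{The instance.} Let $\U=\mathbb Z/M\mathbb Z$. A subsystem \emph{jumps} at time $s\ge1$ if $\sigma(s)\ne\sigma(s-1)+1$. It is \emph{irregular} at time $s$ if it jumps at some time in $(s-m,s]$, and \emph{regular} otherwise. This is determined by its state-mode pair in $H_m(\U)$.

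Draw independent fair bits $g_{n,l}(\mu)$ for $n\in[N]$, $l\in[\ell]$ and $\mu\in\U$. Let $c_l=M^{-1}\sum_n\sum_\mu g_{n,l}(\mu)$. One constraint bounds the number of irregular subsystems by zero. For each $l\in[\ell]$, two more require
\[
\sum_ng_{n,l}(\sigma_n(s))\le c_l,\quad
\sum_n\big(1-g_{n,l}(\sigma_n(s))\big)\le N-c_l.
\]
Add an empty constraint if $L$ is even. Choosing each $\sigma_n(0)$ uniformly and never jumping gives a relaxed solution.

\emph{Consequences of small violation.} Suppose that some schedule has $\sum_{s\in J}v(s)\le3CM$ on an interval $J$ of $3M$ steps. Let $I$ be the middle third of $J$.

A maximal irregular stretch has length at least $m$. If it meets $I$, at least $m$ of its times lie in $J$, because $M\ge m$. There are at most $3CM$ irregular pairs $(n,s)$ with $s\in J$. Hence at most $3CM/m\le N/2$ irregular stretches meet $I$. In particular, at least $N/2$ subsystems are regular throughout $I$, and there are at most $3N/2$ maximal regular stretches within $I$.

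On a regular stretch, the input increases by one at each step. The stretch is thus described by its subsystem, its first and last times relative to $I$, and its first input. Call the set of these descriptions the \emph{pattern}. The number of possible patterns is at most
\[
(NM^3+1)^{3N/2}\le N^{12N}.
\]

There is a set $G\subset I$ of at least $M/2$ times with $v(s)\le6C$. Let $S_l(s)$ be the sum of $g_{n,l}(\sigma_n(s))$ over the subsystems that are regular at time $s$. It is determined by the pattern and the bits. For $s\in G$, at most $6C$ subsystems are irregular, and the full sum is within $6C$ of $c_l$. With $c'_l=\lfloor c_l\rfloor$, we obtain
\begin{equation}\label{eq:near}
|S_l(s)-c'_l|\le12C+1\quad\text{for all }s\in G,\ l\in[\ell].
\end{equation}

\emph{Union bound.} Fix a pattern with $N'\ge N/2$ subsystems that are regular throughout $I$. Fix also a set $G$ with $|G|\ge M/2$ and a vector $c'\in\{0,\ldots,N\}^\ell$. Condition on the bits of all other subsystems.

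Each of the $N'$ subsystems uses every mode exactly once during $I$. The sums $S_l(s)$ are therefore independent, and each is a constant plus a binomial variable with parameters $N'$ and $1/2$. Such a variable takes any given value with probability at most $\sqrt{2/N}$. Each inequality in \eqref{eq:near} allows at most $24C+3\le2mL$ integer values. It thus holds with probability at most
\[
2mL\sqrt{2/N}\le3N^{-1/6}\le N^{-1/7}.
\]
Hence \eqref{eq:near} holds with probability at most $N^{-\ell M/14}$.

There are at most $2^M\le N^{\ell M/28}$ choices of $G$ and at most $(N+1)^\ell\le N^N$ choices of $c'$. The probability that some pattern, set and vector satisfy \eqref{eq:near} is at most
\[
N^{13N-\ell M/28}\le N^{13N-N/(336\theta)}<1.
\]
Fix bits for which none does. Patterns are recorded relative to $I$, so this choice covers all intervals $J$ at once. Every schedule then has average violation greater than $C$ on every interval of $3M$ steps. Since $C\ge mL/20000$, the theorem holds with $\gamma=1/20000$.
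\end{proof}

\end{document}
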